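# A SHORT CONVERGENCE PROOF FOR PROBLEM-PARAMETER-AGNOSTIC MAML

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning-free MAML (TFMAML) trains a meta-learner by normalized momentum steps, with parameters fixed by the batch sizes and the horizon $T$. The existing proof of its $\mathcal O(T^{-1/4})$ rate takes nine lemmas, most of which compute the bias and variance of the meta-gradient or carry them through the momentum. We give a proof that needs neither quantity. It splits the meta-gradient into an exactly unbiased part and a remainder of small expected norm. The split has two advantages: (i) the remainder is handled by one Cauchy–Schwarz inequality and never enters the error recursion; (ii) the Hessian and the inner gradient may share a support set, as they do in the algorithm. The proof is self-contained, keeps the original assumptions and stepsizes, and gives explicit constants. A second split covers the first-order variant.

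## 1 INTRODUCTION

### 1.1 BACKGROUND

Model-Agnostic Meta-Learning (MAML; Finn et al., 2017) looks for a parameter that performs well after a gradient step on a new task. The paper *Problem-Parameter-Agnostic MAML*, cited below as [PPA], combines it with normalized stochastic gradient descent with momentum (NSGD-M). Its main result, Theorem 1 there, bounds the average expected gradient norm by $\mathcal O(\mathcal C_1T^{-1/4}+\mathcal C_2T^{-1/2})$, using stepsizes that involve no smoothness or noise constant.

Two lines of work underlie this result. (i) **Momentum analyses.** Cutkosky & Mehta (2020) prove the rate $T^{-1/4}$ for NSGD-M with unbiased gradients. (ii) **MAML analyses.** Fallah et al. (2020) bound the first two moments of the biased meta-gradient, with the Hessian computed on an independent batch. [PPA] joins the two by extending the momentum analysis to a biased estimator. We instead extract from the estimator a part to which the unbiased analysis already applies.

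### 1.2 MAIN CONTRIBUTIONS

1. **A shorter proof.** Appendices B.1–B.3 prove the main theorem from the assumptions, without invoking any lemma from [PPA] or elsewhere. The new step is the split in eq. (4). The two optimization inequalities that follow it are known, and we derive and credit both.
2. **The full statement.** We recover the dependence on the batch sizes and noise levels, with a smaller $\mathcal C_2$. The printed $\mathcal C_1$ contains a misprint, and Remark 1 treats both the printed and the intended form.
3. **The first-order variant.** The same argument covers TFFOMAML in a few more lines.

## 2 PROBLEM SETUP

### 2.1 MODEL-AGNOSTIC META LEARNING

There are $I$ tasks with losses $f_i(\theta)=\mathbb E_{z\sim\mathcal P_i}f_i(\theta;z)$. Let $f=\mathbb E_if_i$, with $i$ uniform. For an inner stepsize $\alpha$, put

$$\phi_i=\theta-\alpha\nabla f_i(\theta),\qquad A_i=\mathbf I-\alpha\nabla^2f_i(\theta),\qquad v_i=\nabla f_i(\phi_i).$$

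The MAML objective is $F(\theta)=\mathbb E_if_i(\phi_i)$, and its gradient is $\nabla F(\theta)=\mathbb E_i[A_iv_i]$.

Each iteration draws a fresh uniform batch $\mathcal I_t$ of $J$ tasks, with or without replacement. For each drawn task $i$, it independently draws $S=D^{spt}$ support points and $Q=D^{qry}$ query points from $\mathcal P_i$. Let $\hat\phi_i$ and $\hat A_i$ be $\phi_i$ and $A_i$ with $f_i$ replaced by its average over the support set. The meta-gradient estimator is

$$\nabla\hat F(\theta)=\frac1J\sum_{i\in\mathcal I_t}\hat A_i\,\nabla f_i(\hat\phi_i;\mathcal D_i^{qry}).\tag{1}$$

**TFMAML** ([PPA], eq. (6)) starts from $g_0=\nabla\hat F(\theta_0)$ and iterates

$$\theta_{t+1}=\theta_t-\beta\frac{g_t}{\|g_t\|},\qquad g_{t+1}=(1-\gamma)g_t+\gamma\nabla\hat F(\theta_{t+1}),\tag{2}$$

where $0/0=0$ and

$$\alpha=\frac{S^{1/4}}{T^{1/4}},\qquad\beta=\frac{QJ}{T^{3/4}},\qquad\gamma=\frac{QJ}{T^{1/2}}.\tag{3}$$

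The momentum is an average, meaning $\gamma\le1$, exactly when $T\ge(QJ)^2$. **TFFOMAML** is the same method with the factor $\hat A_i$ removed from eq. (1).

### 2.2 BASIC ASSUMPTIONS

The assumptions are those of [PPA]. Matrices carry the operator norm, so bounds in the Frobenius norm also suffice. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 1** (Bounded Loss). *$F(\theta_0)-\inf F\le\Delta$.*

**Assumption 2** (Smoothness). *Each $\nabla f_i$ is bounded by $G$ and is $l$-Lipschitz, with $l>0$. Each $\nabla^2f_i$ is $\rho$-Lipschitz.*

**Assumption 3** (Task Sampling). *For every $w$ and a uniform task $i$,*
$$\|\nabla f_i(w)-\nabla f(w)\|_{L^2}\le\sigma_G,\qquad\|\nabla^2f_i(w)-\nabla^2f(w)\|_{L^2}\le\sigma_H.$$

**Assumption 4** (Data Sampling). *For every $i$ and $w$, the gradient and Hessian at a sample $z\sim\mathcal P_i$ are unbiased, and*
$$\|\nabla f_i(w;z)-\nabla f_i(w)\|_{L^2}\le\tilde\sigma_G,\qquad\|\nabla^2f_i(w;z)-\nabla^2f_i(w)\|_{L^2}\le\tilde\sigma_H.$$

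## 3 PROPOSED APPROACH

### 3.1 MAIN CHALLENGES

A direct analysis of eq. (1) meets two kinds of dependence.

- **Within an iteration.** Both $\hat A_i$ and $\hat\phi_i$ depend on the support set, so the moments of eq. (1) do not factor.
- **Across iterations.** The bias at $\theta_t$ depends on earlier noise, so the errors made at different times are not orthogonal.

### 3.2 SPLITTING THE META-GRADIENT

Let $\xi_i=\nabla f_i(\hat\phi_i;\mathcal D_i^{qry})-\nabla f_i(\hat\phi_i)$ be the query noise. We keep this noise and the sampled Hessian, and move only the population gradient from $\hat\phi_i$ to $\phi_i$:

$$\hat A_i\,\nabla f_i(\hat\phi_i;\mathcal D_i^{qry})=\underbrace{\hat A_i\,(v_i+\xi_i)}_{U_i}+\underbrace{\hat A_i\big(\nabla f_i(\hat\phi_i)-\nabla f_i(\phi_i)\big)}_{R_i}.\tag{4}$$

- **The first part is unbiased.** The vector $v_i$ does not depend on the support set, and $\xi_i$ is centered given that set.
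- **The second part needs no cancellation.** Its expected norm is $\mathcal O(\alpha)$, which is already the target accuracy. Such a bound survives any averaging, whatever the dependence between the terms.

## 4 THEORETICAL RESULTS AND COMPARISONS WITH PRIOR WORKS

### 4.1 SMOOTHNESS AND STOCHASTICITY IN MAML

Assumptions 1–4 are in force throughout. Set

$$a=1+\alpha(l+\tilde\sigma_H),\qquad\kappa=a^2+\alpha\rho G/l.$$

Under eq. (3), both decrease to $1$ as $T$ grows.

**Lemma 1** (Smoothness). *$\nabla F$ is bounded by $aG$ and is $L$-Lipschitz with $L=\kappa l$.*

**Lemma 2** (Unbiased Part and Remainder). *Fix $\theta$, and let $U,R$ be the averages of $U_i,R_i$ over the task batch, so that $\nabla\hat F(\theta)=U+R$. Then*

$$\mathbb EU=\nabla F(\theta),\qquad\mathbb E\|U-\nabla F(\theta)\|^2\le\frac{\sigma^2}J,\qquad\mathbb E\|R\|\le b,\tag{5}$$

*where*

$$\sigma=\frac{a\tilde\sigma_G}{\sqrt Q}+\frac{\alpha G\tilde\sigma_H}{\sqrt S}+\alpha G\sigma_H+a^2\sigma_G,\qquad b=\frac{a\alpha l\tilde\sigma_G}{\sqrt S}.$$

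### 4.2 THEORETICAL RESULTS

**Theorem 1** (Convergence of TFMAML). *For every $T\ge(QJ)^2$, TFMAML satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|\le6\left(\frac{\kappa\,\mathcal C_1}{T^{1/4}}+\frac{\mathcal C_2}{T^{1/2}}\right),\tag{6}$$

*where*

$$\mathcal C_1=\max\Big\{\frac\Delta{QJ},\ l+\tilde\sigma_G+\sqrt Q\sigma_G,\ \frac{l\tilde\sigma_G}{S^{1/4}}\Big\},\qquad\mathcal C_2=\sqrt Q\,G\max\Big\{S^{1/4}\sigma_H,\ \frac{\tilde\sigma_H}{S^{1/4}}\Big\}.$$

*Moreover, the left side is $\mathcal O(\mathcal C_1T^{-1/4}+\mathcal C_2T^{-1/2})$ for all $T\ge1$, with an implied constant independent of $T$.*

In particular, the implied constant is at most $30$ once $\gamma\le1$, $\alpha(l+\tilde\sigma_H)\le1$ and $\alpha\rho G\le l$.

**Theorem 2** (Convergence of TFFOMAML). *Theorem 1 holds for TFFOMAML with $\mathcal C_1,\mathcal C_2$ replaced by*

$$\mathcal C_3=\max\Big\{\frac\Delta{QJ},\ l+\tilde\sigma_G+\sqrt Q\sigma_G+S^{1/4}lG,\ \frac{l\tilde\sigma_G}{S^{1/4}}\Big\},\qquad\mathcal C_4=\sqrt Q\,S^{1/4}lG.$$

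**Remark 1** (Relation to the printed statements). We read "$T\le1$" in [PPA] as $T\ge1$. Every term of our $\mathcal C_2$ and $\mathcal C_4$ occurs in the corresponding constant of [PPA], so ours are no larger. There are two other differences.

- The middle entry of $\mathcal C_1$ is printed as $l+\sqrt Q\tilde\sigma_G\sigma_G$. The calculation in eq. (60) of [PPA] produces the sum used here and loses a plus sign in its last step.
- The printed $\mathcal C_3$ omits the task noise $\sqrt Q\sigma_G$.

If $\mathcal O(\cdot)$ may hide problem constants, our theorems imply the printed ones as they stand. Indeed, our $\mathcal C_1,\mathcal C_3$ exceed the printed values by a factor of at most $1+(\tilde\sigma_G+\sqrt Q\sigma_G)/l$. If $\mathcal O(\cdot)$ hides only a numerical constant, the printed bounds are false (Appendix C.1), and the theorems above correct them. The factor $\kappa$ collects higher-order terms in $\alpha$, of the kind that [PPA] discards under the symbol $\simeq$. It cannot be omitted at all horizons (Appendix C.2).

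### 4.3 COMPARISONS WITH PRIOR WORK

**Remark 2** (The original proof). The proof in [PPA] is the only earlier proof of the theorem that we know. The main steps compare as follows.

| Step | [PPA] | Here |
|---|---|---|
| Bias | Mean of the nested estimator (Lemmas 2, 9) | Cauchy–Schwarz for $R_i$ |
| Variance | Five-term and three-term expansions, with products of errors (Lemmas 6–8) | One identity for $U_i$ |
| Momentum | Unrolling, geometric series and a double sum of cross terms (Lemmas 4, 5) | One unbiased recursion, summed once |

The split also avoids two unjustified steps. Eq. (57) of [PPA] factors an expectation whose two factors share the support set. Eq. (29) there bounds correlations between errors at different times as if the errors were independent.

**Remark 3** (Assembling known results). One could also add a bias term to the argument of Cutkosky & Mehta (2020) and supply moment bounds in the style of Fallah et al. (2020). Those bounds would first have to be extended to a shared support set. That route needs the conditional mean of the full estimator, its variance, and a recursion containing the bias. Eq. (4) leaves only the variance of the simpler vector $U_i$ and the unbiased recursion. The error in the inner gradient is estimated once, in the bound on $R_i$.

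**Remark 4** (Why the bias term vanishes). The remainder contributes $2b$ to the final bound, and $b$ does not involve $\gamma$. This term vanishes because eq. (3) sends $\alpha$ to zero. As in [PPA], the objective $F$ therefore depends on the horizon.

## 5 CONCLUSIONS

The MAML estimator differs from an unbiased one by a vector of expected norm $\mathcal O(\alpha)$. Under the tuning-free schedule, that vector can be set aside before the momentum is analyzed. The convergence theorems for TFMAML and TFFOMAML then follow by summing two one-step inequalities.

## REFERENCES

[PPA] *Problem-Parameter-Agnostic MAML.* Manuscript, authors not listed.

A. Beikmohammadi, S. Khirirat, and S. Magnússon. Parallel momentum methods under biased gradient estimations. arXiv:2403.00853, 2024.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 2000.

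A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020. arXiv:2002.03305.

A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021. arXiv:2106.14343.

A. Fallah, A. Mokhtari, and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020. arXiv:1908.10400.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

C. Finn, A. Rajeswaran, S. Kakade, and S. Levine. Online meta-learning. *ICML*, 2019. arXiv:1902.08438.

Z. Guo, Y. Xu, W. Yin, R. Jin, and T. Yang. Unified convergence analysis for adaptive optimization with moving average estimator. arXiv:2104.14840, 2021.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020. arXiv:2002.10790.

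M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.

## A RELATED WORKS

**Normalized momentum.** The plan of combining a descent inequality with a bound on the momentum error comes from Cutkosky & Mehta (2020). Our eq. (10) is Lemma 1 of Cutkosky & Mehta (2021). Our eq. (8) is a form of the moving-average recursion of Wang et al. (2017, Lemma 2), which Guo et al. (2021) apply to momentum methods.

**MAML estimates.** Lemma 1 is the usual product estimate, versions of which appear in Finn et al. (2019), Fallah et al. (2020) and [PPA]. Comparing the sampled and exact inner steps through the Lipschitz constant $l$ follows Fallah et al. (2020, Lemma 5.10). The individual sampling errors in eq. (4), and the comparison with the mean loss $f$, also occur in [PPA]. Our contribution is the grouping in eq. (4) and the separate treatment of its two parts.

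**Biased gradients.** Writing an error as centered noise plus a small perturbation is classical in stochastic approximation (Bertsekas & Tsitsiklis, 2000). Hu et al. (2020) study biased gradient methods for meta-learning. Beikmohammadi et al. (2024) analyze unnormalized momentum with biased gradients, including MAML, with stepsizes that depend on the smoothness constant.

## B THEORETICAL ANALYSIS

### B.1 INTERMEDIATE RESULTS

*Proof of Lemma 1.* As functions of $\theta$, the matrix $A_i$ is bounded by $a$ and is $\alpha\rho$-Lipschitz, while $v_i$ is bounded by $G$ and is $al$-Lipschitz. Hence $A_iv_i$ is bounded by $aG$ and is $(a^2l+\alpha\rho G)$-Lipschitz. Average over $i$. $\square$

*Proof of Lemma 2.* Consider one uniform task $i$ with its data.

*Remainder.* The triangle inequality gives $\|\hat A_i\|_{L^2}\le a$. By Cauchy–Schwarz,

$$\mathbb E\|R_i\|\le\|\hat A_i\|_{L^2}\cdot l\,\|\hat\phi_i-\phi_i\|_{L^2}\le a\,l\,\frac{\alpha\tilde\sigma_G}{\sqrt S}=b.$$

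*Mean.* Given the task and its support set, $\xi_i$ has mean zero and mean square at most $\tilde\sigma_G^2/Q$. Given only the task, $v_i$ is fixed and $\hat A_i$ has mean $A_i$. Thus $\mathbb E[U_i\mid i]=A_iv_i$, and $\mathbb EU_i=\nabla F(\theta)$.

*Variance.* Let $\phi,A,v$ be the nonrandom quantities defined like $\phi_i,A_i,v_i$, with $f$ in place of $f_i$. Then

$$U_i-Av=\hat A_i\xi_i+(\hat A_i-A_i)v_i+(A_i-A)v_i+A(v_i-v).$$

The $L^2$ norms of these four terms are bounded, in order, by the four terms of $\sigma$:

1. For the first, condition on the task and support set, and use $\|\hat A_i\|_{L^2}\le a$.
2. Given the task, the second is an average of $S$ independent centered vectors, each of $L^2$ norm at most $\alpha\tilde\sigma_HG$.
3. For the third, use Assumption 3 and $\|v_i\|\le G$.
4. For the fourth, $\|A\|\le a$ and $\|v_i-v\|\le l\|\phi_i-\phi\|+\|\nabla f_i(\phi)-\nabla f(\phi)\|$. By Assumption 3, this sum has $L^2$ norm at most $(\alpha l+1)\sigma_G\le a\sigma_G$.

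The mean minimizes mean square distance, so $\|U_i-\nabla F(\theta)\|_{L^2}\le\|U_i-Av\|_{L^2}\le\sigma$.

Averaging $J$ independent draws gives eq. (5). Without replacement, the cross terms in the variance are nonpositive. Indeed, the vectors $z_i=A_iv_i-\nabla F(\theta)$ sum to zero, so $\sum_{i\ne j}\langle z_i,z_j\rangle=-\sum_i\|z_i\|^2\le0$. $\square$

### B.2 THE NSGD-M UPDATE

**Lemma 3.** *Suppose that $\nabla F$ is $L$-Lipschitz and that, at every $\theta$, the estimator splits as $U+R$ satisfying eq. (5). Then for $T\ge(QJ)^2$, eqs. (2)–(3) give*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|\le\frac1{T^{1/4}}\Big(\frac\Delta{QJ}+3L+3\sqrt Q\,\sigma\Big)+2b.\tag{7}$$

*Proof.* Let $U^t+R^t$ be the split at $\theta_t$. The momentum is linear in its inputs, so $g_t=m_t+r_t$, where $m_t$ and $r_t$ are the corresponding moving averages of $U^0,\dots,U^t$ and $R^0,\dots,R^t$. Since $r_t$ is a convex combination with fixed weights, $\mathbb E\|r_t\|\le b$.

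*Tracking.* Put $d_t=\nabla F(\theta_t)$ and $e_t=m_t-d_t$. Then $\mathbb E\|e_0\|^2\le\sigma^2/J$, and for $t\ge1$,

$$e_t=\Big[(1-\gamma)e_{t-1}+\gamma\cdot\frac{(1-\gamma)(d_{t-1}-d_t)}\gamma\Big]+\gamma(U^t-d_t).$$

The bracket is determined by the samples drawn before iteration $t$, and the last term is centered given those samples. Convexity of $\|\cdot\|^2$ and the bound $\|d_{t-1}-d_t\|\le L\beta$ therefore give

$$\mathbb E\|e_t\|^2\le(1-\gamma)\,\mathbb E\|e_{t-1}\|^2+\gamma\Big(\frac{L\beta}\gamma\Big)^2+\frac{\gamma^2\sigma^2}J.\tag{8}$$

Sum over $1\le t<T$, add the bound for $e_0$, and rearrange. Since $\beta/\gamma=T^{-1/4}$ and $1/(\gamma T)\le\gamma$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\le\Big(\frac{L\beta}\gamma\Big)^2+\Big(\gamma+\frac1{\gamma T}\Big)\frac{\sigma^2}J\le\frac{L^2+2Q\sigma^2}{\sqrt T}.\tag{9}$$

*Descent.* We have $\langle d_t,g_t/\|g_t\|\rangle\ge\|g_t\|-\|g_t-d_t\|\ge\|d_t\|-2\|g_t-d_t\|$, and $g_t-d_t=e_t+r_t$. By smoothness,

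$$F(\theta_{t+1})\le F(\theta_t)-\beta\|d_t\|+2\beta\|e_t+r_t\|+\frac{L\beta^2}2.\tag{10}$$

Sum over $t<T$, take expectations, and divide by $\beta T$. With eq. (9) and Cauchy–Schwarz, this gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|d_t\|\le\frac\Delta{\beta T}+\frac{2(L+\sqrt{2Q}\,\sigma)}{T^{1/4}}+2b+\frac{L\beta}2.$$

Eq. (7) follows because $\beta T=QJT^{1/4}$ and $\beta\le T^{-1/4}$. $\square$

The pseudocode in [PPA] indexes the momentum one step later than eq. (2), so its first direction may be a convex combination of two estimates at $\theta_0$. The bounds on $e_0$ and $r_0$ then hold by convexity, and the proof is unchanged.

### B.3 CONVERGENCE OF MAML

*Proof of Theorem 1.* Lemmas 1 and 2, with $\alpha=(S/T)^{1/4}$ and $1\le a\le a^2\le\kappa$, give

$$L+\sqrt Q\,\sigma\le\kappa\,\mathcal C_1+\frac{2\,\mathcal C_2}{T^{1/4}},\qquad b\le\frac{\kappa\,\mathcal C_1}{T^{1/4}}.$$

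Substituting these and $\Delta/(QJ)\le\mathcal C_1$ into eq. (7) proves eq. (6).

For the remaining horizons $T<(QJ)^2$, Lemma 1 gives $\|\nabla F\|\le aG\le aG\sqrt{QJ}\,T^{-1/4}$. The last assertion follows because $\mathcal C_1\ge l>0$ and both $a$ and $\kappa$ are largest at $T=1$. $\square$

### B.4 CONVERGENCE OF FOMAML

*Proof of Theorem 2.* Replace eq. (4) by

$$\nabla f_i(\hat\phi_i;\mathcal D_i^{qry})=\underbrace{A_iv_i+\xi_i}_{U_i}+\underbrace{(\mathbf I-A_i)v_i+\nabla f_i(\hat\phi_i)-\nabla f_i(\phi_i)}_{R_i}.$$

Again $\mathbb E[U_i\mid i]=A_iv_i$, and now $U_i-Av=\xi_i+(A_i-A)v_i+A(v_i-v)$. Since $\|\mathbf I-A_i\|\le\alpha l$ and $\|A_i-A\|\le2\alpha l$, the estimates of Appendix B.1 give eq. (5) with

$$\sigma=\frac{\tilde\sigma_G}{\sqrt Q}+2\alpha lG+a^2\sigma_G,\qquad b=\alpha l\Big(G+\frac{\tilde\sigma_G}{\sqrt S}\Big).$$

Substitute these into eq. (7). The horizons $T<(QJ)^2$ are handled as before. $\square$

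## C SUPPLEMENTARY EXAMPLES

These examples support Remark 1 and are not used in the proofs. Both have $S=Q=J=1$ and no data noise. Noise bounds equal to zero may be replaced by arbitrarily small positive numbers.

### C.1 THE LEADING CONSTANT MUST GROW WITH THE TASK NOISE

Fix $s\ge1$ and $T\ge\max\{16,s^2\}$. Put $I=T$ and $\varepsilon=\tfrac12\sqrt s\,T^{-1/4}$. On $\mathbb R\times\mathbb R^I$, start at the origin with

$$f_i(x,y)=\sin(\varepsilon x)+s\Big(y_i-\frac1I\sum_ky_k\Big).$$

The assumptions hold with $\Delta=2$, $l=\varepsilon^2$, $\rho=\varepsilon^3$, $G=s+1$, $\sigma_G=s$, and all other noise bounds zero. For fixed $s$ and $T\to\infty$, both printed bounds of [PPA] therefore equal $(2+o(1))T^{-1/4}$, apart from their implied constants.

For either algorithm, the $y$-component of $g_t$ is $s(p_t-\mathbf 1/I)$, where the probability vector $p_t$ records the momentum weight of each task. We have $\|p_0\|=1$ and $\|p_t\|^2\ge(1-\gamma)^2\|p_{t-1}\|^2+\gamma^2$, so $\|p_t\|^2\ge\gamma/2$ by induction. Since $1/I\le\gamma/4$,

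$$\|g_t\|^2\ge s^2\big(\|p_t\|^2-1/I\big)\ge s^2\gamma/4.$$

The $x$-component of $g_t$ has absolute value at most $2\varepsilon$. Hence, for all $t<T$,

$$|\varepsilon x_t|\le\varepsilon\,T\beta\cdot\frac{2\varepsilon}{s\sqrt\gamma/2}=1.$$

Using $\alpha\varepsilon^2\le1/8$, we obtain

$$\partial_xF(\theta_t)=\varepsilon\big(1+\alpha\varepsilon^2\sin\varepsilon x_t\big)\cos\big(\varepsilon x_t-\alpha\varepsilon^2\cos\varepsilon x_t\big)\ge\frac\varepsilon4=\frac{\sqrt s}{8\,T^{1/4}}.$$

As $s$ is arbitrary, neither printed bound holds with a numerical implied constant, even though $\kappa\to1$ in this example.

### C.2 A PROBLEM-DEPENDENT FACTOR IS NEEDED AT SHORT HORIZONS

Take $T=1$ and a single task $f(x)=l\sin x$ with $l\ge3$. Then $\alpha=1$, and we may take $\mathcal C_1=2l$ and $\mathcal C_2=0$, with our constants or the printed ones. Here

$$F'(x)=l\,(1+l\sin x)\cos(x-l\cos x).$$

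On $[\pi/6,\pi/2]$, the quantity $x-l\cos x$ sweeps an interval longer than $\pi$. Some starting point therefore has $|F'(\theta_0)|\ge l^2/2$. So $\kappa$ in eq. (6) cannot be replaced by a numerical constant for every horizon.
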